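\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[title]{appendix}

\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bU}{\mathbf{U}}

\title{Taylor's Formula and the Forward--Backward Identity\\ for LSTMs and GRUs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide recurrent network at initialization has two characteristic rates: the slope of its correlation map, which governs forward propagation, and the mean squared singular value of its state-to-state Jacobian, which governs gradients. Gilboa et al.\ (2019) showed that at correlation one these rates agree for a class of cells that includes the LSTM and the GRU. Their argument evaluates both rates gate by gate and compares the answers. In this work, we prove the identity without evaluating either rate. We move the state along a circle and apply Taylor's formula, whose remainder is uniform in the width by Jensen's and H\"older's inequalities. The proof treats all gates alike, uses no Gaussian integration by parts, and does not assume that the weights are independent of the pre-activations they produce.
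\end{abstract}

\section{Introduction}
Initializing a recurrent network for long sequences involves two requirements. Differences between states should persist as time runs forward, and gradients should keep their size as it runs backward. \citet{gilboa} measure the first by the slope $\chi$ of a mean field correlation map, and the second by the mean squared singular value $m_1$ of the Jacobian. Their central theoretical result (Lemma~1 of that paper) is that
\[
m_1=\chi
\]
when the input correlation and the state correlation both equal one. It merges two of their three dynamical isometry conditions into one.

In this work, we prove the identity by showing that both numbers are limits of the same quantity: the mean squared factor by which one step of a network of width $N$ stretches a random perturbation of size $\theta$. Sending $N\to\infty$ first gives $\chi$, and sending $\theta\to0$ first gives $m_1$. A bound on one second derivative shows that the order is immaterial.

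The result is stated in Section~\ref{sec:identity} and proved in half a page at the start of Appendix~\ref{app:proofs}. Like the original, the proof starts from the mean field description of a forward pass. The original takes that description as a premise, and we verify it for completeness. The appendices also recover the explicit value of the rate and cover nonlinearities with corners.

\section{Background and related work}
\subsection{Proofs by computing both sides}
The agreement of forward and backward rates was found for feed-forward networks by \citet{poole} and \citet{schoenholz}, and the theory was carried to simple recurrent cells by \citet{chen}. The proof of \citet{gilboa} for general gated cells has four parts:
\begin{enumerate}
\item a formula for differentiating a Gaussian expectation in its correlation, obtained by Cholesky decomposition and integration by parts;
\item the chain rule through the correlation of every gate, with a second round for the nested gate of the GRU;
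\item an expansion of the Jacobian and of its trace, in which each weight matrix is treated as independent of its own pre-activation;
\item a comparison of the two resulting sums.
\end{enumerate}
The shortest version of this argument known to us replaces the first part by the theorem of \citet{price}, or by the Hermite expansion of \citet{daniely}, and retains the other three. The independence used in the third part fails at finite width and needs its own justification, for which \citet{yang} developed a general theory. None of the four parts occurs in our proof.

\subsection{Random perturbations of wide networks}
The picture behind our argument is due to \citet{poole}. They interpret $\chi$ as the stretch factor of a small random perturbation, confirm this for a fully connected layer by computing both, and study the propagation of circles. Reading a trace off a random sign vector is the device of \citet{hutchinson}, and \citet{yang} uses random probes for Jacobian moments. \citet{caesar} observes that infinitesimal forward perturbations and random gradients are stretched by factors with the same law at every finite width. That differentiation in the input commutes with the wide limit was shown for one hidden layer by \citet{littwin} and for multilayer perceptrons by \citet{kim}, who identify the limiting Gaussian process of the Jacobian. Our contribution is to note that a crude moment bound already turns the picture of Poole et al.\ into a proof, for all gated cells at once.

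\section{Notation}
Bold letters stand for vectors in $\mathbb{R}^N$ and $N\times N$ matrices. Scalar functions act coordinate by coordinate, $\circ$ is the coordinatewise product, and $\sigma(\cdot)$ is the logistic function. For a random matrix $\mathbf A$ and a random vector $\bx$ we put
\[
\tau(\mathbf A)=\frac1N\,\E\operatorname{tr}\mathbf A,
\qquad
\|\bx\|_p=\Big(\frac1N\sum_{i=1}^N\E|x_i|^p\Big)^{1/p}.
\]
The latter is the $L^p$ norm of a uniformly chosen coordinate, so the inequalities of H\"older and Minkowski apply to it.

\section{Mean field analysis of forward and backward propagation}
\subsection{Model description and assumptions}
One time step of the model of \citet{gilboa} sends the state $\bs$ to
\begin{subequations}\label{eq:model}
\begin{align}
F(\bs)&=f(\bs,\{\bu_k\};\boldsymbol\omega),\\
\intertext{where each of the finitely many pre-activations has one of the forms}
\bu_k&=\bW_k\bs+\bU_k\bz+\bb_k,\label{eq:plain}\\
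\bu_{k_2}&=\bW_{k_2}\big(g_k(\bu_k)\circ\bs\big)+\bU_{k_2}\bz+\bb_{k_2}.\label{eq:nested}
\end{align}
\end{subequations}
Here $\bz$ is the input and $f$ is affine in its first argument. The variable $\omega_i$ collects the remaining arguments of $f$ at coordinate $i$, namely the earlier pre-activations and any direct input. It may take values in any measurable space. As in the original lemma, it is held fixed when the state is varied. Table~\ref{tab:cells} gives examples.

\begin{table}[h]
\centering
\begin{tabular}{l|l}
Cell & $f$\\ \hline
Vanilla RNN & $\sigma(u_f)$\\
Minimal RNN & $\sigma(u_f)s+(1-\sigma(u_f))\,\omega$, \ with $\omega$ the input term\\
GRU & $\sigma(u_f)s+(1-\sigma(u_f))\tanh u_{r_2}$, \ with $g_r=\sigma$\\
Peephole LSTM & $\sigma(u_f)s+\sigma(u_i)\tanh u_r$\\
LSTM & $\sigma(u_o)\tanh\big(\sigma(u_f)\,\omega+\sigma(u_i)\tanh u_r\big)$, \ with $\omega$ the previous cell state
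\end{tabular}
\caption{Standard cells as instances of eqn.~\eqref{eq:model}.}
\label{tab:cells}
\end{table}

\emph{Untied weights.} The entries $W_{k,ij}\sim\mathcal N(0,\sigma_k^2/N)$, $U_{k,ij}\sim\mathcal N(0,\nu_k^2/N)$ and $b_{k,i}\sim\mathcal N(\mu_k,\rho_k^2)$ are independent of one another and of $(\bs,\bz,\boldsymbol\omega)$.

\emph{Mean field state.} The triples $(s_i,z_i,\omega_i)$ are i.i.d., with a law that does not depend on $N$. We write $\E z_i^2=R$, $\E s_i=\mu$, $\E s_i^2=Q$ and $\Sigma^2=Q-\mu^2$. We need $\Sigma>0$ for correlations to be defined. If $f$ depends explicitly on $s$, the state is independent of $\omega$.

\emph{Regularity.} The variables $s_i,z_i$ have moments of all orders. The functions $f,g_k$ are $C^2$ in $(s,u)$, and their derivatives of orders $0,1,2$ are bounded by $L(\omega)(1+|s|+|u|)^d$ for some $d$, where $L(\omega_i)$ has moments of all orders.

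The first two assumptions describe the original setting. Regularity is left implicit there. Our version holds for the cells of Table~\ref{tab:cells} (Appendix~\ref{app:cells}), and it is relaxed in Appendix~\ref{app:value} and Lemma~\ref{lem:corners}.

\subsection{Forward propagation: the correlation map}
Consider two copies of the network with the same parameters. At input correlation $\Sigma_z=1$ and at the fixed point $C^*=1$, they also share the input and the history $\omega$. Let their states $s_a,s_b$ each have moments $(\mu,Q)$, with correlation $C$. Mean field theory replaces the pre-activations by Gaussian pairs $(u_{ka},u_{kb})$, independent of one another and of $(s_a,s_b,\omega)$, with means $\mu_k$ and
\begin{equation}\label{eq:cov}
\operatorname{Cov}(u_{k\alpha},u_{k\beta})=\sigma_k^2\,\E[x_{k\alpha}x_{k\beta}]+\nu_k^2R+\rho_k^2,
\qquad \alpha,\beta\in\{a,b\}.
\end{equation}
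Here $k$ runs over both kinds of pre-activation, and $x_k$ is the variable that $\bW_k$ multiplies in eqn.~\eqref{eq:model}. Put $f_\alpha=f(s_\alpha,\{u_{k\alpha}\};\omega)$. Since $f$ is affine in $s$, the first two moments of $(f_a,f_b)$ depend on the states only through $(\mu,Q,C)$.

We take $(\mu,Q)$ to be a fixed point, so that $\E f_\alpha=\mu$ and $\E f_\alpha^2=Q$. The correlation map then satisfies $\M(1)=1$, and it and its slope at one are
\begin{equation}\label{eq:chi}
\M(C)=\frac{\E[f_af_b]-\mu^2}{\Sigma^2},
\qquad
\chi=\lim_{C\uparrow1}\frac{1-\M(C)}{1-C}.
\end{equation}
The premise of the theory is that these are the wide limits of the moments of the network. In particular, for states with i.i.d.\ coordinate pairs as above,
\begin{equation}\label{eq:mf}
\lim_{N\to\infty}\|F(\bs_a)-F(\bs_b)\|_2^2=\E(f_a-f_b)^2=2\Sigma^2\big(1-\M(C)\big).
\end{equation}
This is the only property of $\M$ that we use. It involves no derivatives, and Lemma~\ref{lem:mf} derives it from the law of large numbers.

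\subsection{Backward propagation: the state-to-state Jacobian}
Let $\bJ=\partial F/\partial\bs$, evaluated at a state with the fixed point moments. Its mean squared singular value in the wide limit is
\begin{equation}\label{eq:m1}
m_1=\lim_{N\to\infty}\tau(\bJ\bJ^T).
\end{equation}

\subsection{The forward--backward identity}\label{sec:identity}
\begin{lemma}[\citealp{gilboa}, Lemma 1]\label{lem:main}
For every network of the form \eqref{eq:model} under the assumptions above, the limits $\chi$ and $m_1$ exist, and $m_1=\chi$.
\end{lemma}
The proof is in Appendix~\ref{app:proofs}. In the original notation the conclusion reads $m_{\bJ\bJ^T,1}=\chi_{C_s^*=1,\Sigma_z=1}$.

\section{Discussion}
We have obtained the equality of the two rates from a linearization that is uniform in the width. The affine form of $f$ serves only to make $\M$ a function of $C$. The estimate itself, eqn.~\eqref{eq:key} below, uses only that the update is built from coordinatewise maps and products with independent Gaussian matrices. It therefore holds unchanged for gates nested to any fixed depth, and for any fixed number of untied time steps.

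The independence of each matrix from the vector it multiplies is essential to the argument. It does not extend as it stands to weights tied across time, the setting of \citet{can}. We also do not address the variance of the squared singular values, which enters the third dynamical isometry condition. It would be interesting to know whether that quantity has an equally direct description in terms of forward propagation.

\begin{appendices}

\section{Details of Results}
Nothing in this appendix is used in the proof of Lemma~\ref{lem:main}.

\subsection{The common value of the two rates}\label{app:value}
Write $D_0=\partial f/\partial s$ and $D_k=\partial f/\partial u_k$. Let $\bv$ be an independent vector of uniform signs, and let a dot denote differentiation in the direction $\bv$. Then $\tau(\bJ\bJ^T)=\|\bJ\bv\|_2^2$. A coordinate of $\bJ\bv$ is $D_0v+\sum_kD_k\dot u_k$, summed over both kinds of pre-activation, where $\dot\bu_k=\bW_k\dot\bx_k$ and
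\[
\dot x_k=v\ \text{ in \eqref{eq:plain}},
\qquad
\dot x_{k_2}=g_k(u_k)v+g_k'(u_k)s\,\dot u_k\ \text{ in \eqref{eq:nested}}.
\]
Apply Lemma~\ref{lem:mf} below, with $\bW_k$ acting on the pair $(\bx_k,\dot\bx_k)$. In the limit $\E[x_k\dot x_k]=\E[sv]=0$, so $\dot u_k$ is independent of $u_k$. This gives $\E[x_{k_2}\dot x_{k_2}]=0$, so $\dot u_{k_2}$ is independent of $u_{k_2}$. Thus $v$ and all the $\dot u_k$ are centered, mutually independent, and independent of $(s,u,\omega)$. Adding variances,
\begin{equation}\label{eq:value}
\chi=m_1=\E D_0^2+\sum_{k\text{ in \eqref{eq:plain}}}\sigma_k^2\,\E D_k^2
+\sum_{k_2\text{ in \eqref{eq:nested}}}\sigma_{k_2}^2\,\E\big[D_{k_2}^2\big]\,
\E\big[g_k(u_k)^2+\sigma_k^2s^2g_k'(u_k)^2\big].
\end{equation}
This is the quantity $\E\sum_ka_k$ of \citet[Appendix A.2]{gilboa}. They write the last product under a single expectation. That is equivalent when $D_{k_2}$ involves neither $s$ nor $u_k$, as in the GRU, their only cell with a nested gate.

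Both $\chi$ and the right side of eqn.~\eqref{eq:value} depend on the law of the state only through $(\mu,Q)$. Their equality therefore holds for every state of finite variance: replace it by a Gaussian state with the same two moments.

\subsection{Regularity of selected architectures}\label{app:cells}
The functions $\sigma$ and $\tanh$ are bounded, as are their derivatives. The growth condition therefore holds throughout Table~\ref{tab:cells}, with $L(\omega)$ a multiple of $(1+|\omega|)^2$. The stationary states of the vanilla RNN and the GRU are bounded. In the mean field model, the state of the minimal RNN and the cell states of both LSTMs obey a recursion $c\mapsto\sigma(u_f)c+y$. Here $u_f$ is independent of $c$, and $y$ has all moments if the input term does. Since $\E\sigma(u_f)^p<1$, Minkowski's inequality bounds the stationary $L^p$ norm by a convergent geometric series.

For the LSTM, the general model \eqref{eq:model} places the previous cell state in the history, so $D_0=0$. The specialized expressions in \citet[Appendix A.3]{gilboa} also account for the path through the cell state, by an approximation that adds $\E\sigma(u_f)^2$ to both rates. This leaves the identity intact, and we make no claim about the accuracy of that approximation.

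\section{Proofs and Auxiliary Lemmas}\label{app:proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:main}]
Let $\bv$ have i.i.d.\ uniform $\pm1$ coordinates, independent of everything else, and set
\[
\bs_\theta=\mu\mathbf 1+(\bs-\mu\mathbf 1)\cos\theta+\Sigma\,\bv\sin\theta .
\]
Each coordinate of $\bs_\theta$ has moments $(\mu,Q)$, and correlation $\cos\theta$ with the same coordinate of $\bs_0=\bs$.

We claim that every vector $\bx$ formed in computing $F(\bs_\theta)$ satisfies
\[
\sup_{N,\theta}\|\partial_\theta^{\,j}\bx\|_p<\infty\qquad(j=0,1,2,\quad 2\le p<\infty).
\]
This is clear for $\bs_\theta$, $\bz$ and the biases. Coordinatewise maps preserve it, by the chain rule, polynomial growth and H\"older's inequality. Multiplication by a weight matrix $\bW$ commutes with $\partial_\theta$, and also preserves it. Indeed, let the entries of $\bW$ have variance $\sigma_w^2/N$, and let $\by$ be independent of $\bW$, as it is in every product in eqn.~\eqref{eq:model}. Given $\by$, each coordinate of $\bW\by$ is a centered normal with variance $\sigma_w^2\frac1N\sum_iy_i^2$. With $\gamma$ standard normal, Jensen's inequality gives
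\begin{equation}\label{eq:W}
\|\bW\by\|_p^p=\E|\sigma_w\gamma|^p\;\E\Big(\frac1N\sum_iy_i^2\Big)^{p/2}\le\E|\sigma_w\gamma|^p\;\|\by\|_p^p .
\end{equation}
This proves the claim.

The curve $F(\bs_\theta)$ thus has acceleration bounded in $\|\cdot\|_2$, uniformly in $N$. Its velocity at $\theta=0$ is $\Sigma\,\bJ\bv$, and $\|\bJ\bv\|_2^2=\tau(\bJ\bJ^T)$ because $\bv$ is independent of $\bJ$ and $\E\,\bv\bv^T=\mathbf I$. Taylor's formula with integral remainder and the triangle inequality give, for $\theta>0$,
\begin{equation}\label{eq:key}
\left|\frac{\|F(\bs_\theta)-F(\bs)\|_2}{\Sigma\,\theta}-\sqrt{\tau(\bJ\bJ^T)}\right|\le c\,\theta ,
\end{equation}
with $c$ independent of $N$ and $\theta$.

By the claim, $\tau(\bJ\bJ^T)$ is bounded in $N$. Let $m$ be any of its limit points. Passing to the limit in eqn.~\eqref{eq:key} by means of eqn.~\eqref{eq:mf},
\[
\left|\sqrt{\frac{1-\M(\cos\theta)}{\theta^2/2}}-\sqrt m\,\right|\le c\,\theta .
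\]
Since $\theta^2/2\sim1-\cos\theta$, letting $\theta\downarrow0$ shows that $\chi$ exists and equals $m$. Every limit point is therefore $\chi$, so $m_1=\chi$.
\end{proof}

We next verify the mean field premise \eqref{eq:mf}. The statement and the conditioning argument are standard (see, for example, \citealp{yang,hanin}). Consider a finite computation that starts from finitely many vectors. Their $i$th coordinates have all moments and, jointly with $\omega_i$, are i.i.d.\ over $i$ with a fixed law. Each step is one of the following:
\begin{enumerate}
\item[(i)] apply coordinatewise a measurable map with $|\phi(x;\omega)|\le L(\omega)(1+|x|)^d$, where $L(\omega_i)$ has all moments;
\item[(ii)] form $(\bW\bx,\bW\by)$, where $\bW$ is a new matrix with i.i.d.\ $\mathcal N(0,\sigma_w^2/N)$ entries.
\end{enumerate}
The \emph{mean field version} of the computation acts on scalars $\bar x$. In it, step (ii) returns a new independent centered Gaussian pair with covariance $\sigma_w^2\Gamma$, where $\Gamma$ is the second moment matrix of $(\bar x,\bar y)$.

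\begin{lemma}\label{lem:mf}
Suppose that each $\phi(\cdot\,;\omega)$ is almost surely continuous at its mean field argument. Then the computations at all widths and the mean field version can be coupled, with common initial data, so that $x_1\to\bar x$ in $L^p$ for every computed vector $\bx$ and every $p<\infty$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:mf}]
Let $\Gamma_N$ be the Gram matrix of $(\bx,\by)$ divided by $N$. Given the earlier steps, the rows of $(\bW\bx,\bW\by)$ are i.i.d.\ $\mathcal N(0,\sigma_w^2\Gamma_N)$. We may thus realize them as $\sigma_w\Gamma_N^{1/2}\gamma_i$, with new standard normal $\gamma_i\in\mathbb R^2$ common to all widths. Using $\sigma_w\Gamma^{1/2}\gamma_i$ instead produces i.i.d.\ copies $\bar x_i$ of the mean field version, and we take $\bar x=\bar x_1$.

All moments are bounded in $N$, by eqn.~\eqref{eq:W} and polynomial growth. It therefore suffices to prove convergence in probability, which we do by induction. Step (i) preserves it by continuity. In step (ii), symmetry of the coordinates gives
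\[
\E\Big|\frac1N\sum_i(x_iy_i-\bar x_i\bar y_i)\Big|\le\E|x_1y_1-\bar x_1\bar y_1|\to0,
\]
and likewise for the diagonal entries. By the law of large numbers $\Gamma_N\to\Gamma$ in probability, and the square root is continuous on positive semidefinite matrices.
\end{proof}

For the computation of the pair $F(\bs_a),F(\bs_b)$, the mean field version is exactly eqn.~\eqref{eq:cov}. This proves eqn.~\eqref{eq:mf} for states with all moments, and in particular for $(\bs,\bs_\theta)$.

The last lemma is not needed for smooth cells. It covers the hard sigmoid and the ReLU whenever the variables they act on have no atom at a corner, as is the case for Gaussians of positive variance. We set gradients to zero where they do not exist, and define $\bJ$ by the chain rule, as in backpropagation.

\begin{lemma}\label{lem:corners}
Lemma~\ref{lem:main} and eqn.~\eqref{eq:value} remain true if $f$ and the $g_k$ are only locally Lipschitz, satisfy the growth bound for derivatives of orders $0$ and $1$, and are almost surely $C^1$ near their mean field arguments.
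\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:corners}]
Lemma~\ref{lem:mf} still applies, so only eqn.~\eqref{eq:key} needs a substitute. For each vector $\bx_\theta$ formed in computing $F(\bs_\theta)$, let $\dot\bx$ be its derivative at $\theta=0$ according to the chain rule. As before, $\|\bx_\theta\|_p$ and $\|\dot\bx\|_p$ are bounded. We show by induction that, for every $p\ge2$,
\[
\|\bx_\theta-\bx_0-\theta\dot\bx\|_p=o(\theta)\qquad\text{as }(N,\theta)\to(\infty,0)\text{ jointly}.
\]
This holds for the initial vectors, and matrix steps preserve it by eqn.~\eqref{eq:W}.

For a coordinatewise map $\phi$, let $x_\theta$ be the tuple of its arguments at the first coordinate. Put $r(x,h)=|\phi(x+h)-\phi(x)-\nabla\phi(x)\cdot h|/|h|$, with $r(x,0)=0$. With $h=x_\theta-x_0$,
\[
|\phi(x_\theta)-\phi(x_0)-\theta\,\nabla\phi(x_0)\cdot\dot x|\le r(x_0,h)\,|h|+|\nabla\phi(x_0)|\,|h-\theta\dot x| .
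\]
In every $L^p$, the last term is $o(\theta)$, $h$ is $O(\theta)$, and $r(x_0,h)$ is bounded. By H\"older's inequality it remains to show that $r(x_0,h)\to0$ in probability. For $\eta,\delta>0$,
\[
\mathbb P\big(r(x_0,h)>\eta\big)\le\mathbb P(|h|>\delta)+\mathbb P\Big(\sup_{|h'|\le\delta}r(x_0,h')>\eta\Big).
\]
The first term tends to zero. The upper limit of the second as $N\to\infty$ tends to zero with $\delta$, since $x_0\to\bar x_0$ in the coupling of Lemma~\ref{lem:mf} and $\phi$ is almost surely $C^1$ near $\bar x_0$. This completes the induction.

Hence, for every $\varepsilon>0$, the left side of eqn.~\eqref{eq:key} is at most $\varepsilon$ for all large $N$ and small $\theta$. The last paragraph of the proof of Lemma~\ref{lem:main} now applies with $\varepsilon$ in place of $c\,\theta$.
\end{proof}

\end{appendices}
\end{document}
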